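\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eigmax}{\boldsymbol{\lambda_{\rm max}}}
\newcommand{\eigmin}{\boldsymbol{\lambda_{\rm min}}}
\newcommand{\eig}[1]{\boldsymbol{\lambda_{#1}}}
\newcommand{\sv}[1]{\boldsymbol{\sigma_{#1}}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\rlo}{\underline{r}}
\newcommand{\rhi}{\overline{r}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\title{Two-Sided Matrix Covariance Bounds for\\ Subspace of Information Forgetting Recursive Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
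\maketitle

\begin{abstract}
This paper strengthens the covariance bounds of Lai and Bernstein for subspace of information forgetting recursive least squares (SIFt-RLS).
For bounded regressors, and with no excitation assumption, the information matrix is shown to lie between two constant multiples of one explicit time-varying matrix built from relaxed projections.
For arbitrary regressors, a lower bound is given that does not involve the initial covariance.
With $n$ parameters and forgetting factor $\lambda$, its constant is optimal up to a factor of $6n^2/\lambda^2$.
Furthermore, for bounded regressors, SIFt-RLS forgets its initial covariance if and only if every tail product of the projections onto the null spaces of the filtered regressors tends to zero.
For fixed parameters without noise, this condition is sufficient for global asymptotic stability of the estimation error, and it is also necessary if the regressors are bounded.
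\end{abstract}

\noindent\textit{Key words:} Recursive Identification; Directional Forgetting; Riccati Equations; Products of Projections

\section{Introduction}

Recursive least squares (RLS) estimates the parameters of a linear regression online, and forgetting old data allows it to follow parameters that change.
With exponential forgetting, the covariance matrix stays bounded under persistent excitation \cite{johnstone} but can otherwise grow without limit \cite{goel}.
Many forgetting algorithms are therefore designed to keep the covariance bounded.
Some pull it toward a prescribed matrix \cite{salgado,stenlund,lazar}, while others discard information only in directions where new data arrive \cite{kulhavy,cao,zhu}.

Subspace of information forgetting RLS (SIFt-RLS), introduced by Lai and Bernstein \cite{sift} as a vector-measurement extension of \cite{cao}, is of the second kind.
Their main theorem confines the eigenvalues of the information matrix $R_k$ to a fixed interval whenever the regressors are bounded.
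This interval contains the spectrum of $R_0$ and does not shrink as data are collected.
For instance, with the common initialization $P_0=10^6I_n$, the resulting bound on the covariance never falls below $10^6$, however informative the data are.

Recent work on continuous-time directional forgetting \cite[Lemma 2]{ogri}, \cite[Lemma 1]{manchola} obtains lower bounds on the information matrix under persistent excitation on a fixed subspace.
Those bounds come from a comparison with exponential forgetting, and so they decay exponentially in the length of the excitation window.
Convergence of the SIFt-RLS estimation error is established in \cite{sift}, using \cite{gfrls}, under persistent excitation.

This work replaces the fixed interval by matrix bounds that follow the data.
We begin with an \textit{excitation matrix} $G_k$, formed from a product of relaxed projections, and an integer $d$, the \textit{excitation defect}, which counts the directions that this product fails to annihilate.

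Next, we give the covariance bounds.
Theorem \ref{th:linear} contains the bounds of \cite{sift} and attaches a decaying weight to the initial condition.
Theorem \ref{th:main}, our main result, bounds $R_k$ below by a multiple of $G_k$ for all regressors and all $R_0$, with a constant whose exponential dependence on the number of parameters is optimal.
For bounded regressors, it also determines $R_k$ in the positive-semidefinite order, up to a factor that depends on neither $k$ nor $\eigmin(R_0)$.
In particular, one exciting interval of length $N$ yields a permanent covariance bound that is independent of $P_0$ and grows only quadratically in $N$.

Finally, for bounded regressors, we show that the initial covariance is forgotten if and only if $d=0$.
For bounded regressors, fixed parameters, and no noise, the same condition characterizes global asymptotic stability of the estimation error.

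The proofs draw on several earlier ideas.
Monotonicity and concavity of the forgetting step are classical properties of shorted operators \cite{anderson}.
Such properties, along with linear upper bounds, are used for a Riccati equation of similar form in \cite{sinopoli}.
Our comparison system is a version of the anti-windup Kalman filter of Stenlund and Gustafsson \cite{stenlund}, whose Riccati equation was reduced to a linear equation by Medvedev and Evestedt \cite{medvedev,evestedt}.
The Kalman filter view of forgetting is developed in \cite{kfrls}.
The new step is to bound the loss of SIFt-RLS relative to this filter by a ratio of determinants, so that the losses telescope over any number of steps.

\subsection{Notation and Terminology}

We write $I$ for an identity matrix, $\mathcal{R}(B)$ for the range of $B$, $B^+$ for its pseudoinverse, and $\sv{1}(B)\ge\sv{2}(B)\ge\cdots$ for its singular values.
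The eigenvalues of a symmetric $A\in\BBR^{n\times n}$ are $\eigmax(A)=\eig{1}(A)\ge\cdots\ge\eig{n}(A)=\eigmin(A)$.
The symbols $\preceq$ and $\prec$ refer to the positive-semidefinite order.
The norm $\Vert\cdot\Vert$ is Euclidean or spectral, and $\Vert x\Vert_A^2\triangleq x^\rmT Ax$ for $A\succeq0$.

\begin{defn}
We call $(\phi_k)_{k=0}^\infty$ \textbf{persistently exciting} if, for some $N\ge1$ and $\alpha>0$, $\sum_{i=k}^{k+N-1}\phi_i^\rmT\phi_i\succeq\alpha I$ for every $k\ge0$.
\end{defn}

\begin{defn}
We call $(\phi_k)_{k=0}^\infty$ \textbf{bounded} with upper bound $\beta$ if $\Vert\phi_k\Vert^2\le\beta$ for every $k\ge0$.
\end{defn}

\section{RLS with Subspace of Information Forgetting}
\label{sec:sift}

We first recall the algorithm of \cite{sift}. The notation of this section is used throughout.
Fix $\lambda\in(0,1)$, $\varepsilon>0$, $\theta_0\in\BBR^n$, and a positive-definite $R_0\in\BBR^{n\times n}$, and let $\mu\triangleq1-\lambda$.
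At step $k\ge0$, the algorithm receives a regressor $\phi_k\in\BBR^{p\times n}$ and a measurement $y_k\in\BBR^p$.
Let the columns of $\bar U_k\in\BBR^{p\times q_k}$ be the left singular vectors of $\phi_k$ whose singular values are at least $\sqrt\varepsilon$, and define
\[
\bar\phi_k\triangleq\bar U_k^\rmT\phi_k,\qquad \bar y_k\triangleq\bar U_k^\rmT y_k,\qquad \Phi_k\triangleq\bar\phi_k^\rmT\bar\phi_k .
\]
The \textit{information subspace} is $S_k\triangleq\mathcal{R}(\Phi_k)$.
Let the columns of $V_k\in\BBR^{n\times q_k}$ be an orthonormal basis of $S_k$, and let $\Pi_k\triangleq V_kV_k^\rmT$ and $Q_k\triangleq I-\Pi_k$.
For $R\succ0$, define
\[
R^{\parallel S_k}\triangleq RV_k(V_k^\rmT RV_k)^{-1}V_k^\rmT R,\qquad
R^{\perp S_k}\triangleq R-R^{\parallel S_k},\qquad
f_k(R)\triangleq\lambda R^{\parallel S_k}+R^{\perp S_k}.
\]
If $q_k=0$, then $\Phi_k$, $\Pi_k$, and $R^{\parallel S_k}$ are zero.
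With $P_k\triangleq R_k^{-1}$, SIFt-RLS is the recursion
\begin{align}
R_{k+1}&=f_k(R_k)+\Phi_k, \label{eq:R}\\
\theta_{k+1}&=\theta_k+P_{k+1}\bar\phi_k^\rmT(\bar y_k-\bar\phi_k\theta_k). \label{eq:theta}
\end{align}
Note that $\varepsilon\Pi_k\preceq\Phi_k$.
When the regressors are bounded, we take their upper bound to satisfy $\beta\ge\varepsilon$,\footnote{If $\beta<\varepsilon$, then every regressor is discarded and $R_k=R_0$ for all $k$.} and then $\Phi_k\preceq\beta\Pi_k$.
Define
\[
a\triangleq\frac{\varepsilon}{\mu},\qquad b\triangleq\frac{\beta}{\mu},\qquad
\rlo\triangleq\min\{a,\eigmin(R_0)\},\qquad \rhi\triangleq\max\{b,\eigmax(R_0)\}.
\]
Proposition \ref{prop:known} is the result that we improve.

\begin{prop}
\label{prop:known}
For all $k\ge0$, $R_k\succeq\rlo I$. If $(\phi_k)_{k=0}^\infty$ is bounded, then also $R_k\preceq\rhi I$.
\end{prop}
\begin{proof}
This is Theorem 3 of \cite{sift}.
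\end{proof}

\section{Products of Relaxed Projections}
\label{sec:proj}

This section introduces the quantities in which our bounds are expressed.
They depend on the data only through the subspaces $S_k$.

\begin{defn}
For $t\in[0,1)$ and $k\ge j\ge0$, define
\[
M_k^{(t)}\triangleq Q_k+t\Pi_k,\qquad
K^{(t)}_{k,j}\triangleq M^{(t)}_{k-1}\cdots M^{(t)}_j,\qquad
G^{(t)}_{k,j}\triangleq I-K^{(t)}_{k,j}K^{(t)\rmT}_{k,j}.
\]
Furthermore, for symmetric $X$, define
\[
\SE_k(X)\triangleq\lambda X+\mu Q_kXQ_k,\qquad
\SE_{k,j}\triangleq\SE_{k-1}\circ\cdots\circ\SE_j,\qquad
W_{k,j}\triangleq\SE_{k,j}(I).
\]
Empty products and compositions are identities.
We omit the superscript when $t=\lambda$, and we abbreviate $K_{k,0}$, $G_{k,0}$, $W_{k,0}$ to $K_k$, $G_k$, $W_k$.
\end{defn}

The matrix $K_{k,j}$ is the error transition matrix of the relaxed block Kaczmarz iteration.
We call $G_{k,j}$ the \textit{excitation matrix} and $W_{k,j}$ the \textit{memory matrix}.
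Since $\Vert M_k\Vert\le1$, the sequence $K_k^\rmT K_k$ is nonincreasing and hence converges.

\begin{defn}
The \textbf{excitation defect} is $d\triangleq\rank\left(\lim_{k\to\infty}K_k^\rmT K_k\right)$.
\end{defn}

\subsection{Properties}

Proposition \ref{prop:basic} relates the excitation matrix to the memory matrix and to sums of projections.

\begin{prop}[Properties of $G_{k,j}$ and $W_{k,j}$]
\label{prop:basic}
Let $k\ge j\ge0$ and $N\triangleq k-j$. Then:
\begin{enumerate}
\item[(1)] $0\preceq G_{k,j}\preceq I$, and $\eigmin(G_{k,j})$ is nondecreasing in $k$ and nonincreasing in $j$.
\item[(2)] $\frac{1}{1+\lambda}G_{k,j}\preceq I-W_{k,j}\preceq G_{k,j}$.
\item[(3)] $G_{k,j}\succeq\frac{1-\lambda^2}{(\lambda+\mu N)^2}\sum_{i=j}^{k-1}\Pi_i$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:proj}.
\end{proof}

Next, Proposition \ref{prop:relax} shows that changing the relaxation parameter costs only a constant factor.
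Its limiting case $t=0$, $Y=0$, $s\to1$ gives $G^{(0)}_{k,j}\preceq4\sum_{i=j}^{k-1}\Pi_i$, which is Gao's union bound \cite{gao}.
A short proof of that case appears in \cite{odonnell}.

\begin{prop}[Change of relaxation]
\label{prop:relax}
Let $0\le t\le s<1$, $0\preceq Y\preceq I$, and $k\ge j\ge0$. Define
$H^{(t)}\triangleq G^{(t)}_{k,j}+K^{(t)}_{k,j}YK^{(t)\rmT}_{k,j}$, and define $H^{(s)}$ likewise. Then,
\[
hH^{(t)}\preceq H^{(s)}\preceq h^{-1}H^{(t)},\qquad\text{where }h\triangleq\frac{(1-s)(1+t)}{(1+s)(1-t)}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:proj}.
\end{proof}

Finally, Proposition \ref{prop:defect} shows that $d$ is determined by the subspaces alone.

\begin{prop}[Excitation defect]
\label{prop:defect}
The excitation defect has the following properties:
\begin{enumerate}
\item[(1)] If $d<i\le n$, then, as $k\to\infty$, $\eig{i}(W_k)\to0$ and, for every $j$, $\sv{i}(K_{k,j})\to0$.
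\item[(2)] If $1\le i\le d$, then $\sup_{j\ge0}\inf_{k\ge j}\sv{i}(K_{k,j})=1$.
\item[(3)] $d$ does not depend on $\lambda$, and $d=0$ if and only if
\begin{equation}
\lim_{k\to\infty}Q_kQ_{k-1}\cdots Q_j=0\quad\text{for all }j\ge0. \label{eq:tail}
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:proj}.
\end{proof}

\section{Matrix Covariance Bounds and Stability of SIFt-RLS}

This section gives the new bounds and their consequences.
The bounds are stated from step $0$, and they apply from any later step after shifting indices.

\subsection{Covariance Bounds}

To begin, Theorem \ref{th:linear} shows that the same linear maps dominate both the covariance matrix and the information matrix.

\begin{theo}
\label{th:linear}
For arbitrary regressors and all $k\ge0$,
\begin{align}
P_k&\preceq\SE_{k,0}(P_0)+\mu^2\sum_{i=0}^{k-1}\SE_{k,i+1}(\Phi_i^+)\preceq\eigmax(P_0)W_k+a^{-1}(I-W_k), \label{eq:Plin}\\
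R_k&\preceq\SE_{k,0}(R_0)+\sum_{i=0}^{k-1}\SE_{k,i+1}(\Phi_i). \label{eq:Rlin}
\end{align}
If $(\phi_k)_{k=0}^\infty$ is bounded, then, for all $k\ge0$,
\begin{equation}
R_k\preceq\eigmax(R_0)W_k+b(I-W_k). \label{eq:RW}
\end{equation}
\end{theo}
\begin{proof}
Write \eqref{eq:R} as the convex combination
\[
R_{k+1}=\lambda R_k+\mu\big(R_k^{\perp S_k}+\mu^{-1}\Phi_k\big).
\]
Statements (1) and (3) of Lemma \ref{lem:short} and convexity of matrix inversion give
\begin{equation}
R_{k+1}\preceq\SE_k(R_k)+\Phi_k,\qquad P_{k+1}\preceq\SE_k(P_k)+\mu^2\Phi_k^+. \label{eq:onestep}
\end{equation}
Since $\SE_k$ is linear and order preserving, iteration yields \eqref{eq:Rlin} and the first inequality of \eqref{eq:Plin}.
Next, $\mu\Pi_i=I-\SE_i(I)$, and so $\sum_{i=0}^{k-1}\SE_{k,i+1}(\mu\Pi_i)$ telescopes to $I-W_k$.
The remaining inequalities follow from $\mu^2\Phi_i^+\preceq a^{-1}\mu\Pi_i$ and, for bounded regressors, $\Phi_i\preceq b\mu\Pi_i$.
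\end{proof}

Since $0\preceq W_k\preceq I$, bounds \eqref{eq:Plin} and \eqref{eq:RW} imply Proposition \ref{prop:known}.
However, at each fixed $k$, \eqref{eq:Plin} still diverges as $P_0$ grows.
Theorem \ref{th:main} removes this dependence and provides a matching bound in the other direction.

\begin{theo}
\label{th:main}
Define
\begin{equation}
c\triangleq\frac{\lambda^{n+1}(\lambda+n\mu)}{6n^2}\ \ge\ \frac{\lambda^{n+1}}{6n^2}. \label{eq:c}
\end{equation}
\begin{enumerate}
\item[(1)] For arbitrary regressors, every $R_0\succ0$, and all $k\ge0$,
\begin{equation}
R_k\succeq c\,a\,G_k. \label{eq:free}
\end{equation}
\item[(2)] If $(\phi_k)_{k=0}^\infty$ is bounded, then, for every $R_0\succ0$ and all $k\ge0$,
\begin{equation}
\frac{ca}{\rhi}\,\Gamma_k\preceq R_k\preceq\Gamma_k\preceq\rhi I,\qquad\text{where }\Gamma_k\triangleq K_kR_0K_k^\rmT+\rhi\,G_k. \label{eq:two}
\end{equation}
\item[(3)] For every $n$ and $\lambda$, statements (1) and (2) become false if $c$ is replaced by a number larger than $\lambda^{n-1}/(1+\lambda)$, even for $p=1$.
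\end{enumerate}
\end{theo}
\begin{proof}
See Appendix \ref{app:main} for (1) and (2), and Example \ref{ex:dim} for (3).
\end{proof}

Note that \eqref{eq:two} determines every eigenvalue of $R_k$, and every variance $x^\rmT P_kx$, up to the factor $\rhi/(ca)$.
For all $R_0\preceq bI$, this factor equals $\beta/(c\varepsilon)$, whereas the ratio $\rhi/\rlo$ in Proposition \ref{prop:known} diverges as $P_0$ grows.
The lower bounds of Theorem \ref{th:main} are intended for such large initial covariances. If $\eigmin(R_0)\ge ca$, then \eqref{eq:Plin} is at least as strong.
By statement (3), $c$ is within a factor $6n^2/\lambda^2$ of the best constant.

Next, Corollary \ref{cor:finite} shows that a single exciting interval bounds the covariance permanently.

\begin{cor}
\label{cor:finite}
Suppose that $\sum_{i=j}^{j+N-1}\Pi_i\succeq\alpha I$ for some $j\ge0$, $N\ge1$, and $\alpha>0$. Then, for every $P_0\succ0$ and all $k\ge j+N$,
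\begin{equation}
\eigmax(P_k)\le\frac{(\lambda+\mu N)^2}{c(1+\lambda)\varepsilon\alpha}. \label{eq:finite}
\end{equation}
\end{cor}
\begin{proof}
By Proposition \ref{prop:basic}, $\eigmin(G_k)\ge\eigmin(G_{j+N,j})\ge(1-\lambda^2)\alpha/(\lambda+\mu N)^2$. Now apply \eqref{eq:free}.
\end{proof}

For comparison, one can use $R_{k+1}\succeq\lambda R_k+\Phi_k$ on the exciting interval, which is the discrete-time form of the argument in \cite{ogri,manchola}, and then restart Proposition \ref{prop:known}.
This gives the bound $\lambda^{1-N}/(\varepsilon\alpha)$, which is exponential in $N$.
Example \ref{ex:window} shows that the quadratic growth in \eqref{eq:finite} is the correct order.

\subsection{Dependence on the Initial Covariance}

Theorem \ref{th:memory} shows that, for bounded regressors, exactly $d$ eigenvalues of the information matrix can be kept arbitrarily large through the choice of $R_0$.

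\begin{theo}
\label{th:memory}
Fix the regressors, and let $d$ be their excitation defect.
\begin{enumerate}
\item[(1)] For every $R_0\succ0$ and $d<i\le n$, $\limsup_{k\to\infty}\eig{i}(P_k)\le1/a$. If $(\phi_k)_{k=0}^\infty$ is bounded, then also $\limsup_{k\to\infty}\eig{i}(R_k)\le b$.
\item[(2)] If $d\ge1$, then, for every $L>0$, there exists $R_0\succ0$ such that $\eig{d}(R_k)\ge L$ for all $k\ge0$.
\item[(3)] Let $(\phi_k)_{k=0}^\infty$ be bounded. Then, $R_k-R_k'\to0$ for every two positive-definite solutions of \eqref{eq:R} if and only if \eqref{eq:tail} holds.
\end{enumerate}
\end{theo}
\begin{proof}
By Theorem \ref{th:linear}, $\eig{i}(P_k)\le a^{-1}+\eigmax(P_0)\eig{i}(W_k)$ and, for bounded regressors, $\eig{i}(R_k)\le b+\eigmax(R_0)\eig{i}(W_k)$.
Hence, (1) follows from Proposition \ref{prop:defect}.

For (2), use Proposition \ref{prop:defect} to choose $j$ such that, for all $k\ge j$, the $d$ smallest eigenvalues of $G_{k,j}$ are at most $a/(2L)$.
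Let $R_0=2L\lambda^{-j}I$. Since $R_{k+1}\succeq\lambda R_k$, we have $R_k\succeq2LI$ for $k\le j$.
For $k\ge j$, \eqref{eq:Plin} from step $j$ and Proposition \ref{prop:basic} give
$P_k\preceq(2L)^{-1}I+a^{-1}G_{k,j}$.
Thus, $P_k$ has $d$ eigenvalues that are at most $1/L$.

For (3), recall that \eqref{eq:tail} is equivalent to $d=0$.
If $d\ge1$, then the solution given by (2) with $L=2b$ does not approach the solution with $R_0'=bI$, which satisfies $R_k'\preceq bI$.

Now let $d=0$, and let $s_k$ be the smallest $s\ge0$ such that $R_k'\preceq(1+s)R_k$.
Fix $k\ge j$, and let $F$ be the map that takes the information matrix at step $j$ to that at step $k$.
By Lemma \ref{lem:short}, $F$ is a composition of monotone concave maps, and so it is monotone and concave.
Hence, for $\eta\in(0,1)$,
\[
(1+s_j-\eta)F(R_j)\succeq(1-\eta)F\big((1+s_j)R_j\big)+s_jF(\eta R_j)\succeq(1-\eta)R_k'+s_j\,ca\,G_{k,j},
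\]
where the last step uses \eqref{eq:free}. Letting $\eta\to0$ and using $R_k\preceq\rhi I$ gives
\[
s_k\le\big(1-ca\,\eigmin(G_{k,j})/\rhi\big)s_j .
\]
Therefore, $s_k$ decreases to a limit $s_\infty$.
Since $G_{k,j}\to I$, we have $s_\infty\le(1-ca/\rhi)s_j$ for every $j$, and so $s_\infty=0$.
Both solutions are bounded, and exchanging their roles completes the proof.
\end{proof}

\subsection{Stability}

In this subsection, we assume that $y_k=\phi_k\theta$ for a fixed $\theta\in\BBR^n$ and all $k\ge0$.
By \eqref{eq:theta}, the error $\tilde\theta_k\triangleq\theta_k-\theta$ satisfies
\begin{equation}
\tilde\theta_{k+1}=T_k\tilde\theta_k,\qquad T_k\triangleq I-P_{k+1}\Phi_k. \label{eq:err}
\end{equation}
Theorem \ref{th:stab} shows that, for bounded regressors, convergence depends only on the information subspaces, and not on $\lambda$ or $R_0$.

\begin{theo}
\label{th:stab}
Let $R_0\succ0$ be arbitrary.
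\begin{enumerate}
\item[(1)] If \eqref{eq:tail} holds, then the zero solution of \eqref{eq:err} is globally asymptotically stable, whether or not $(\phi_k)_{k=0}^\infty$ is bounded.
\item[(2)] If $(\phi_k)_{k=0}^\infty$ is bounded and \eqref{eq:tail} fails, then there exists $\theta_0$ such that $\tilde\theta_k\not\to0$.
\item[(3)] If $(\phi_k)_{k=0}^\infty$ is bounded, then, for all $k\ge j\ge0$,
\begin{equation}
\Vert\tilde\theta_k\Vert_{R_k}^2\le\left(1-\frac{\rlo\,\eigmin(G_{k,j})}{(1+\lambda)\rhi}\right)\Vert\tilde\theta_j\Vert_{R_j}^2. \label{eq:rate}
\end{equation}
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

Statement (1) does not assert uniformity in the initial step.
If the regressors are bounded and $(\bar\phi_k)_{k=0}^\infty$ is persistently exciting, then $\Pi_i\succeq\Phi_i/\beta$, Proposition \ref{prop:basic}, and \eqref{eq:rate} give the uniform exponential stability of \cite[Theorem 4]{sift} with an explicit rate.

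\section{Examples}

The first two examples establish the sharpness claims above. The third applies \eqref{eq:tail} to data that are not persistently exciting.

\begin{exa}[Dependence on $n$]
\label{ex:dim}
Let $e_1,\dots,e_n$ be the standard basis, and let $u$ be a unit vector with no zero entry.
Let $R_0=rI$, $\phi_0=\sqrt\varepsilon\,u^\rmT$, $\phi_k=\sqrt\varepsilon\,e_{k+1}^\rmT$ for $1\le k<n$, and $\phi_k=0$ for $k\ge n$.
We claim that, for $1\le k\le n$,
\[
\lim_{r\to0}R_k=\varepsilon\Big(\lambda^{k-1}uu^\rmT+\sum_{i=2}^ke_ie_i^\rmT\Big).
\]
This holds for $k=1$. If it holds for some $k<n$, then $R_ke_{k+1}\to\varepsilon\lambda^{k-1}u_{k+1}u$ with $u_{k+1}\ne0$.
Hence, $R_k^{\parallel S_k}\to\varepsilon\lambda^{k-1}uu^\rmT$, and the claim holds for $k+1$.

Now suppose that $R_n\succeq c'aG_n$ for all such $r$ and $u$.
Letting $r\to0$ gives $\varepsilon\lambda^{n-1}\ge c'a\,e_1^\rmT G_ne_1$.
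As $u\to e_1$, $K_n\to\lambda I$, and so $c'\le\lambda^{n-1}/(1+\lambda)$.
Since the lower bound in \eqref{eq:two} implies \eqref{eq:free}, this proves statement (3) of Theorem \ref{th:main}.
\end{exa}

\begin{exa}[Dependence on $N$]
\label{ex:window}
Let $n=2$, $N\ge2$, $\phi_k=\sqrt\varepsilon\,[\cos k\delta\ \ \sin k\delta]$ with small $\delta>0$, and $\alpha=\eigmin(\sum_{i=0}^{N-1}\Pi_i)$.
This sum has trace $N$ and determinant $\sum_{0\le i<l<N}\sin^2((l-i)\delta)$, and so $\alpha\sim\delta^2N(N^2-1)/12$ as $\delta\to0$.
Moreover, $\eigmin(G^{(0)}_{N,0})=1-\cos^{2(N-1)}\delta\le(N-1)\delta^2$.
Proposition \ref{prop:relax} and the upper bound in \eqref{eq:two}, with $\beta=\varepsilon$ and $R_0\to0$, then give
\[
\sup_{R_0\succ0}\eigmax(P_N)\ge\frac{\mu^2}{(1+\lambda)\varepsilon(N-1)\delta^2}\sim\frac{\mu^2N(N+1)}{12(1+\lambda)\varepsilon\alpha}.
\]
Thus, for fixed $\lambda$, the order $N^2/(\varepsilon\alpha)$ in \eqref{eq:finite} cannot be improved.
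\end{exa}

\begin{exa}[Slowly rotating regressor]
Let $n=2$, $\varepsilon\le1$, $\gamma\in(0,1)$, and $\phi_k=[\cos k^\gamma\ \ \sin k^\gamma]$.
The angle increments $\omega_k\triangleq(k+1)^\gamma-k^\gamma\sim\gamma k^{\gamma-1}$ tend to zero, and so the regressors are not persistently exciting.
Since $\Vert Q_k\cdots Q_j\Vert=\prod_{i=j}^{k-1}\cos\omega_i$, condition \eqref{eq:tail} holds if and only if $\sum_i\omega_i^2=\infty$, that is, $\gamma\ge1/2$.
For $\gamma\ge1/2$, SIFt-RLS therefore forgets $R_0$ and identifies fixed parameters from noise-free data.
For $\gamma<1/2$, both properties fail for every $\lambda\in(0,1)$, although the regressor makes infinitely many full turns.
\end{exa}

\section{Conclusion}

For bounded regressors, a product of relaxed projections determines the information matrix of SIFt-RLS up to a constant factor.
The same product gives a covariance bound that is independent of the initial covariance, and, for bounded regressors, it decides whether the initial covariance and the noise-free estimation error are forgotten.

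Two questions remain.
The best constant in \eqref{eq:free} lies between $\lambda^{n+1}/(6n^2)$ and $\lambda^{n-1}/(1+\lambda)$, and we have not determined it exactly.
Also, for unbounded regressors, we have given only a sufficient condition for convergence of the estimation error.

\appendix

\section{Useful Matrix Lemmas}

We use without comment the matrix inversion lemma, the min-max theorem, and the fact that inversion is order reversing and convex on positive-definite matrices \cite{bhatia,horn}.
The two lemmas below are known (see \cite{anderson,sift} for the first), and short proofs are included for convenience.

\begin{lma}
\label{lem:short}
Let $k\ge0$ and $R\succ0$.
\begin{enumerate}
\item[(1)] $0\preceq R^{\perp S_k}\preceq Q_kRQ_k$ and $\lambda R\preceq f_k(R)\preceq R$.
\item[(2)] $f_k$ is monotone and concave, and $f_k(\eta R)=\eta f_k(R)$ for $\eta>0$.
\item[(3)] If $H\succeq0$ has range $S_k$, then $(R^{\perp S_k}+H)^{-1}=Q_kR^{-1}Q_k+H^+$.
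\item[(4)] $f_k(R)^{-1}=R^{-1}+\frac{\mu}{\lambda}V_k(V_k^\rmT RV_k)^{-1}V_k^\rmT$.
\end{enumerate}
\end{lma}
\begin{proof}
Completing the square gives $x^\rmT R^{\perp S_k}x=\min_{z\in S_k}\Vert x+z\Vert_R^2$, a minimum of functions that are linear and monotone in $R$.
Since $f_k(R)=\lambda R+\mu R^{\perp S_k}$, this proves (2), and the choices $z=-\Pi_kx$ and $z=0$ prove (1).
In an orthonormal basis adapted to $S_k\oplus S_k^\perp$, the matrix $R^{\perp S_k}+H$ is block diagonal.
Its second block is a Schur complement of $R$, whose inverse is the corresponding block of $R^{-1}$. This proves (3).
Statement (4) follows from the matrix inversion lemma.
\end{proof}

\begin{lma}
\label{lem:gain}
For $Y\succ0$ and any $L$ and $\phi$ of compatible sizes,
\[
(I-L\phi)Y(I-L\phi)^\rmT+LL^\rmT\succeq(Y^{-1}+\phi^\rmT\phi)^{-1}.
\]
\end{lma}
\begin{proof}
The difference is $(L-L_*)(I+\phi Y\phi^\rmT)(L-L_*)^\rmT$, where $L_*\triangleq Y\phi^\rmT(I+\phi Y\phi^\rmT)^{-1}$.
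\end{proof}

\section{Proofs for Products of Relaxed Projections}
\label{app:proj}

Fix $k\ge j$ and $x\in\BBR^n$. For $t\in[0,1)$, define $x_i^{(t)}\triangleq K^{(t)\rmT}_{k,i}x$ and $u_i^{(t)}\triangleq\Pi_ix_{i+1}^{(t)}$.
Then, $x_k^{(t)}=x$ and $x_i^{(t)}=M_i^{(t)}x_{i+1}^{(t)}=x_{i+1}^{(t)}-(1-t)u_i^{(t)}$.
Since $M_i^{(s)}M_i^{(t)}=I-(1-st)\Pi_i$, telescoping gives
\begin{equation}
\Vert x\Vert^2-x_j^{(s)\rmT}x_j^{(t)}=(1-st)\sum_{i=j}^{k-1}u_i^{(s)\rmT}u_i^{(t)},\qquad
x^\rmT G^{(t)}_{k,j}x=(1-t^2)\sum_{i=j}^{k-1}\Vert u_i^{(t)}\Vert^2. \label{eq:energy}
\end{equation}
Furthermore, comparing blocks relative to $S_k\oplus S_k^\perp$ shows that
\begin{equation}
\SE_k(X)=M_kXM_k+\lambda\mu\,\Pi_kX\Pi_k. \label{eq:EM}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Statement (1) follows from $\Vert M_i\Vert\le1$ and $\eigmin(G_{k,j})=1-\Vert K_{k,j}\Vert^2$.

By \eqref{eq:EM}, $\SE_k(X)\succeq M_kXM_k$ for $X\succeq0$. Hence, $W_{k,j}\succeq K_{k,j}K_{k,j}^\rmT$, which is the upper bound in (2).
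The lower bound follows by induction on $k$ from
\[
I-W_{k+1,j}=\SE_k(I-W_{k,j})+\mu\Pi_k,\qquad G_{k+1,j}=M_kG_{k,j}M_k+(1+\lambda)\mu\Pi_k .
\]

For (3), let $N\ge1$ and $t=\lambda$. Since $x=x_{i+1}+\mu\sum_{l=i+1}^{k-1}u_l$, we have $\Vert\Pi_ix\Vert\le\Vert u_i\Vert+\mu\sum_{l=i+1}^{k-1}\Vert u_l\Vert$.
As a sequence in $i$, the last sum consists of $N-1$ truncated shifts of $(\Vert u_i\Vert)$.
The triangle inequality in $\BBR^N$ therefore gives $\sum_i\Vert\Pi_ix\Vert^2\le(1+\mu(N-1))^2\sum_i\Vert u_i\Vert^2$, and (3) follows from \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relax}]
Let $D_t\triangleq x^\rmT G^{(t)}_{k,j}x$ and
\[
\eta_t\triangleq x^\rmT H^{(t)}x=D_t+\Vert x_j^{(t)}\Vert_Y^2=\Vert x\Vert^2-\Vert x_j^{(t)}\Vert_{I-Y}^2,
\]
and define $D_s$ and $\eta_s$ likewise. Direct calculation gives
\[
\omega\triangleq\frac{2(1-st)}{\sqrt{(1-s^2)(1-t^2)}}=\sqrt h+\frac1{\sqrt h}\ge2 .
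\]
Using $\Vert x_j^{(s)}-x_j^{(t)}\Vert_{I-Y}^2\ge0$, then \eqref{eq:energy}, and then the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\eta_s+\eta_t&\le2\Vert x\Vert^2-2x_j^{(s)\rmT}(I-Y)x_j^{(t)}
=2(1-st)\sum_{i=j}^{k-1}u_i^{(s)\rmT}u_i^{(t)}+2x_j^{(s)\rmT}Yx_j^{(t)}\\
&\le\omega\Big(\sqrt{D_sD_t}+\Vert x_j^{(s)}\Vert_Y\Vert x_j^{(t)}\Vert_Y\Big)\le\omega\sqrt{\eta_s\eta_t}.
\end{align*}
Equivalently, $(\sqrt{\eta_s}-\sqrt{h\eta_t})(\sqrt{\eta_s}-\sqrt{\eta_t/h})\le0$. Since $h\le1$, it follows that $h\eta_t\le\eta_s\le\eta_t/h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:defect}]
Let $H\triangleq\lim_{k\to\infty}K_k^\rmT K_k$. Note that $K_j$ is nonsingular and $K_{k,j}=K_kK_j^{-1}$.

\textit{Proof of (1)}: Let $i>d$. Then, $\sv{i}(K_k)^2\to\eig{i}(H)=0$, and so $\sv{i}(K_{k,j})\to0$ for every $j$.
Next, $\tr W_l-\tr W_{l+1}=\mu\tr(\Pi_lW_l\Pi_l)\ge0$, and so $\tr W_l$ converges. Iterating \eqref{eq:EM} gives
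\begin{align*}
W_k&=K_{k,j}W_jK_{k,j}^\rmT+\lambda\mu\sum_{l=j}^{k-1}K_{k,l+1}\Pi_lW_l\Pi_lK_{k,l+1}^\rmT\\
&\preceq K_{k,j}K_{k,j}^\rmT+(\tr W_j-\tr W_k)I .
\end{align*}
Taking $i$th eigenvalues, and letting $k\to\infty$ and then $j\to\infty$, gives $\eig{i}(W_k)\to0$.

\textit{Proof of (2)}: For every unit vector $x\in\mathcal{R}(H)$ and all $k\ge j$,
\[
\frac{\Vert K_{k,j}K_jx\Vert^2}{\Vert K_jx\Vert^2}\ge\frac{x^\rmT Hx}{\Vert K_jx\Vert^2}\ge\frac{\eig{d}(H)}{\eig{d}(H)+\Vert K_j^\rmT K_j-H\Vert}.
\]
Since $K_j\mathcal{R}(H)$ has dimension $d$, the right side is a lower bound for $\sv{d}(K_{k,j})^2$. It tends to $1$ as $j\to\infty$.

\textit{Proof of (3)}: By (1) and (2), $d$ is the number of indices $i$ for which $\sup_j\inf_{k\ge j}\sv{i}(K^{(t)}_{k,j})=1$ when $t=\lambda$.
By Proposition \ref{prop:relax} with $Y=0$, changing $t\in[0,1)$ changes $1-\sv{i}(K^{(t)}_{k,j})^2$ by at most a factor that is independent of $j$ and $k$.
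Hence, this number of indices is the same for all $t\in[0,1)$.
In particular, $d=0$ if and only if $\sup_j\inf_{k\ge j}\Vert K^{(0)}_{k,j}\Vert<1$.
Condition \eqref{eq:tail} implies this inequality.
Conversely, the inequality allows every tail product to be divided into infinitely many consecutive blocks whose norms are at most a fixed number less than $1$, which implies \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

For $t\in(0,1)$, let $\zeta\triangleq(1-t)/t$. For $Z\succ0$, define
\begin{align*}
g_k(Z)&\triangleq(Z^{-1}+\zeta\Pi_k)^{-1}+(1-t)\Pi_k,\\
\Delta_k(Z)&\triangleq\det\big(tI+(1-t)V_k^\rmT ZV_k\big),\\
\chi(Z)&\triangleq t(I-Z)(tI+Z)^{-1},
\end{align*}
with $\Delta_k(Z)\triangleq1$ if $q_k=0$.
The map $g_k$ is the information-form update of a Kalman filter of the type in \cite{stenlund}. It is monotone, and $g_k(I)=I$.
The formula for $\chi$ is meaningful for all $Z\succ-tI$.
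Since $tI+\chi(Z)=t(1+t)(tI+Z)^{-1}$, we have $\chi(\chi(Z))=Z$.

The first lemma linearizes $g_k$, in the spirit of \cite{medvedev,evestedt}, and expresses $\Delta_k$ as a ratio of determinants.

\begin{lma}
\label{lem:cayley}
For all $Z\succ0$,
\[
\chi(g_k(Z))=M_k^{(t)}\chi(Z)M_k^{(t)},\qquad
\Delta_k(Z)=\frac{\det(tI+Z)}{\det(tI+g_k(Z))}.
\]
\end{lma}
\begin{proof}
Write $M\triangleq M_k^{(t)}$, and note that $M^{-1}=I+\zeta\Pi_k$.
The matrix $D\triangleq I+\zeta\Pi_kZ=(Z^{-1}+\zeta\Pi_k)Z$ is nonsingular, and $g_k(Z)D=Z+(1-t)\Pi_k+(1-t)\zeta\Pi_kZ$.
Using $t\zeta=1-t$, it follows that
\[
(I-g_k(Z))D=M(I-Z),\qquad (tI+g_k(Z))D=M^{-1}(tI+Z).
\]
Multiplying the first equality on the right by the inverse of the second gives the first identity.
Taking determinants in the second equality gives the other, since $\det M=t^{q_k}$ and $\det D=\det(I+\zeta V_k^\rmT ZV_k)=t^{-q_k}\Delta_k(Z)$.
\end{proof}

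The second lemma shows that the same quantity $\Delta_k$ limits how much more SIFt-RLS can forget than the comparison filter.

\begin{lma}
\label{lem:loss}
Let $0<t\le\lambda$ and $\vartheta\triangleq\log\lambda/\log t\in(0,1]$. If $0\prec Z\preceq I$, then $0<\Delta_k(Z)\le1$ and
\[
f_k(Z)\succeq\Delta_k(Z)^\vartheta\,(Z^{-1}+\zeta\Pi_k)^{-1}.
\]
\end{lma}
\begin{proof}
The case $q_k=0$ is immediate. Otherwise, let $A\triangleq V_k^\rmT ZV_k$.
The eigenvalues of $tI+(1-t)A=t(I+\zeta A)$ lie in $[t,1]$.
If $\delta$ is the smallest, then $0<\Delta_k(Z)\le\delta\le1$.
Since $A^{-1}-(A+\zeta^{-1}I)^{-1}=A^{-1}(I+\zeta A)^{-1}\preceq(t/\delta)A^{-1}$,
\[
(Z^{-1}+\zeta\Pi_k)^{-1}=Z-ZV_k(A+\zeta^{-1}I)^{-1}V_k^\rmT Z\preceq Z^{\perp S_k}+\frac t\delta\,Z^{\parallel S_k}.
\]
Moreover, $\delta^\vartheta\le1$ and $\delta^\vartheta=\lambda(\delta/t)^\vartheta\le\lambda\delta/t$.
Therefore, $\delta^\vartheta(Z^{-1}+\zeta\Pi_k)^{-1}\preceq Z^{\perp S_k}+\lambda Z^{\parallel S_k}=f_k(Z)$, and the result follows from $\Delta_k(Z)\le\delta$.
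\end{proof}

\begin{proof}[Proof of statements (1) and (2) of Theorem \ref{th:main}]
Let $m\ge\max\{a,\eigmax(R_0)\}$. We first show that, for arbitrary regressors and all $k\ge0$,
\begin{equation}
R_k\succeq ca\big(G_k+m^{-1}K_kR_0K_k^\rmT\big). \label{eq:goal}
\end{equation}
This implies \eqref{eq:free} and, with $m=\rhi$, the lower bound in \eqref{eq:two}.

Choose
\[
t\triangleq\frac{\lambda}{\lambda+n\mu}\le\lambda,\qquad \kappa\triangleq\frac{\varepsilon}{1-t}\le a,
\]
and let $\vartheta$ be as in Lemma \ref{lem:loss}.
Define $Z_0\triangleq R_0/m$ and $Z_{k+1}\triangleq g_k(Z_k)$.
Since $g_k$ is monotone and fixes $I$, we have $0\prec Z_k\preceq I$ for all $k$.
Finally, let $\rho_k\triangleq\prod_{i=0}^{k-1}\Delta_i(Z_i)^\vartheta\in(0,1]$. The proof of \eqref{eq:goal} consists of three claims.

\medskip\noindent
\textbf{Claim 1:} $R_k\succeq\kappa\rho_kZ_k$.

For $k=0$, $R_0=mZ_0\succeq\kappa Z_0$.
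If the claim holds for $k$, then Lemma \ref{lem:short}, Lemma \ref{lem:loss}, and $\rho_{k+1}\le1$ give
\[
R_{k+1}\succeq\kappa\rho_kf_k(Z_k)+\varepsilon\Pi_k
\succeq\kappa\rho_{k+1}(Z_k^{-1}+\zeta\Pi_k)^{-1}+\kappa(1-t)\Pi_k
\succeq\kappa\rho_{k+1}Z_{k+1}.
\]

\noindent
\textbf{Claim 2:} $\rho_k\ge\lambda^n/3$.

By Lemma \ref{lem:cayley}, the product defining $\rho_k$ telescopes, and so
\[
\rho_k=\left(\frac{\det(tI+Z_0)}{\det(tI+Z_k)}\right)^{\vartheta}\ge\left(\frac{t}{1+t}\right)^{n\vartheta}=\lambda^n(1+t)^{-n\vartheta}.
\]
Let $s\triangleq\mu/\lambda$, so that $1/\lambda=1+s$ and $1/t=1+ns$.
Using $y/(1+y)\le\log(1+y)\le y$ for $y>0$,
\[
n\vartheta\log(1+t)=\frac{n\log(1+s)\log(1+t)}{\log(1+ns)}\le\frac{ns}{(1+ns)\log(1+ns)}\le1 .
\]
Hence, $(1+t)^{n\vartheta}\le\exp(1)<3$.

\medskip\noindent
\textbf{Claim 3:} $Z_k\succeq\dfrac{\mu t}{(1+\lambda)(1-t)}\big(G_k+K_kZ_0K_k^\rmT\big)$.

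For $0\prec Z\preceq I$, the matrix $I-\chi(Z)=(1+t)Z(tI+Z)^{-1}$ lies between $Z$ and $\frac{1+t}{t}Z$.
Together with Lemma \ref{lem:cayley}, this gives
\[
\frac{1+t}{t}Z_k\succeq I-\chi(Z_k)=I-K^{(t)}_{k,0}\chi(Z_0)K^{(t)\rmT}_{k,0}\succeq G^{(t)}_{k,0}+K^{(t)}_{k,0}Z_0K^{(t)\rmT}_{k,0}.
\]
The claim now follows from Proposition \ref{prop:relax}, applied with the parameters $t\le\lambda$ and $Y=Z_0$.

\medskip
Combining the three claims gives \eqref{eq:goal}, because
\[
\kappa\cdot\frac{\lambda^n}{3}\cdot\frac{\mu t}{(1+\lambda)(1-t)}
=\frac{a\lambda^n}{3(1+\lambda)}\cdot\frac{\mu^2t}{(1-t)^2}
=\frac{a\lambda^{n+1}(\lambda+n\mu)}{3(1+\lambda)n^2}\ge ca .
\]

It remains to prove the upper bounds in \eqref{eq:two}. Let the regressors be bounded.
Since $\Phi_k\preceq\mu\rhi\,\Pi_k$ and $\SE_k(I)=I-\mu\Pi_k$, \eqref{eq:onestep} gives
$\rhi I-R_{k+1}\succeq\SE_k(\rhi I-R_k)$.
Since $\rhi I-R_0\succeq0$, induction and \eqref{eq:EM} yield
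\[
\rhi I-R_k\succeq K_k(\rhi I-R_0)K_k^\rmT=\rhi I-\Gamma_k\succeq0 . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:stab}}
\label{app:stab}

Let $\bar R_k\triangleq f_k(R_k)$ and $\bar P_k\triangleq\bar R_k^{-1}$. By Lemma \ref{lem:short},
\[
\bar P_k=P_k+\Sigma_k,\qquad\text{where }\Sigma_k\triangleq\frac\mu\lambda V_k(V_k^\rmT R_kV_k)^{-1}V_k^\rmT .
\]
Note that $T_k=P_{k+1}\bar R_k$ is nonsingular, and write $T_{k,j}\triangleq T_{k-1}\cdots T_j$.

\begin{proof}[Proof of (1)]
Let $N_k\triangleq V_k[(V_k^\rmT\Phi_kV_k)^{-1}+V_k^\rmT\bar P_kV_k]^{-1}V_k^\rmT$, with $N_k\triangleq0$ if $q_k=0$.
The matrix inversion lemma gives
\[
P_{k+1}=\bar P_k-\bar P_kN_k\bar P_k,\qquad T_k=I-\bar P_kN_k,\qquad T_k^\rmT R_{k+1}T_k=\bar R_k-N_k .
\]
Hence, $v_k\triangleq\Vert\tilde\theta_k\Vert_{R_k}^2$ satisfies
\begin{equation}
v_{k+1}\le v_k-\Vert\tilde\theta_k\Vert_{N_k}^2. \label{eq:v}
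\end{equation}
Since $R_k\succeq\rlo I$, this proves Lyapunov stability. It also shows that $\tilde\theta_k$ is bounded and that $v_k$ has a limit $v_\infty$.

Let $\nu\triangleq1/\varepsilon+1/(\lambda\rlo)$. Then, $\Pi_k\preceq\nu N_k$, and so $|z^\rmT w|\le\sqrt\nu\,\Vert z\Vert\Vert w\Vert_{N_k}$ for all $z\in S_k$ and $w\in\BBR^n$.
Fix $j$, let $x_j\triangleq\tilde\theta_j$, and, for $k\ge j$, define
\[
x_{k+1}\triangleq Q_kx_k,\qquad z_k\triangleq\Pi_kx_k,\qquad w_k\triangleq P_kx_{k+1}=\bar P_kx_{k+1}.
\]
Then, $\sum_{k\ge j}\Vert z_k\Vert^2\le\Vert x_j\Vert^2$, and $x_k\to0$ by \eqref{eq:tail}. Since $x_k=x_{k+1}+z_k$,
\begin{align*}
\Vert x_{k+1}\Vert_{P_{k+1}}^2=\Vert x_{k+1}\Vert_{P_k}^2-\Vert w_k\Vert_{N_k}^2
&\le\Vert x_k\Vert_{P_k}^2-2z_k^\rmT w_k-\Vert w_k\Vert_{N_k}^2\\
&\le\Vert x_k\Vert_{P_k}^2+2\nu\Vert z_k\Vert^2-\tfrac12\Vert w_k\Vert_{N_k}^2 .
\end{align*}
Summing and using $P_j\preceq\nu I$ gives $\sum_{k\ge j}\Vert w_k\Vert_{N_k}^2\le6\nu\Vert x_j\Vert^2$. Next,
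\[
x_k^\rmT\tilde\theta_k-x_{k+1}^\rmT\tilde\theta_{k+1}=z_k^\rmT\tilde\theta_k+w_k^\rmT N_k\tilde\theta_k
\le\big(\sqrt\nu\,\Vert z_k\Vert+\Vert w_k\Vert_{N_k}\big)\Vert\tilde\theta_k\Vert_{N_k}.
\]
We sum over $k\ge j$ and use $x_k^\rmT\tilde\theta_k\to0$, the Cauchy--Schwarz inequality, and \eqref{eq:v} to obtain
\[
\Vert\tilde\theta_j\Vert^2\le(1+\sqrt6)\sqrt\nu\,\Vert\tilde\theta_j\Vert\sqrt{v_j-v_\infty}.
\]
Therefore, $\tilde\theta_j\to0$ as $j\to\infty$.
\end{proof}

Statements (2) and (3) are obtained from opposite ends of one family of inequalities.

\begin{lma}
\label{lem:T}
Let $(\phi_k)_{k=0}^\infty$ be bounded, $k\ge j\ge0$, and $\tau>0$. Define $X\triangleq K_{k,j}K_{k,j}^\rmT$ and $\xi\triangleq\lambda(\tau\rhi-1)/(\lambda\tau\rhi+1)\in(-\lambda,1)$. Then,
\begin{equation}
P_k+T_{k,j}(\tau I-P_j)T_{k,j}^\rmT\succeq\frac1{\lambda\rhi}(\lambda I+\xi X)(I-\xi X)^{-1}. \label{eq:T}
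\end{equation}
\end{lma}
\begin{proof}
Let $Y_k$ denote the left side of \eqref{eq:T}, and let $L_k\triangleq P_{k+1}\bar\phi_k^\rmT$.
Then, $T_k=I-L_k\bar\phi_k$ and $P_{k+1}=T_k(P_k+\Sigma_k)T_k^\rmT+L_kL_k^\rmT$. Hence,
\[
Y_j=\tau I,\qquad Y_{k+1}=T_k(Y_k+\Sigma_k)T_k^\rmT+L_kL_k^\rmT\succ0 .
\]
Take $t=\lambda$ in Appendix \ref{app:main}, and let $Z_j\triangleq(\tau\rhi)^{-1}I$ and $Z_{k+1}\triangleq g_k(Z_k)$.
Note that $\Sigma_k\succeq(\zeta/\rhi)\Pi_k$ and $\Phi_k\preceq\mu\rhi\,\Pi_k$.
If $Y_k^{-1}\preceq\rhi Z_k$, as is the case for $k=j$, then Lemma \ref{lem:gain} gives
\[
Y_{k+1}^{-1}\preceq(Y_k+\Sigma_k)^{-1}+\Phi_k\preceq\rhi(Z_k^{-1}+\zeta\Pi_k)^{-1}+\mu\rhi\,\Pi_k=\rhi Z_{k+1}.
\]
Thus, $Y_k\succeq(\rhi Z_k)^{-1}$ for all $k\ge j$.
Since $\chi(Z_j)=\xi I$, Lemma \ref{lem:cayley} gives $Z_k=\chi(\xi X)$, and \eqref{eq:T} follows.
\end{proof}

\begin{proof}[Proof of (2)]
Let $\eta\triangleq\rlo/(4\rhi)\le1/4$, and choose $\tau$ large enough that $\xi\ge1-\eta$.
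Since \eqref{eq:tail} fails, Proposition \ref{prop:defect} provides $j$ such that $\Vert K_{k,j}\Vert^2\ge1-\eta$ for all $k\ge j$.
Then, $1-\xi\Vert X\Vert\le2\eta$, and so the largest eigenvalue of the right side of \eqref{eq:T} is at least $1/(2\eta\rhi)=2/\rlo$.
The largest eigenvalue of the left side is at most $1/\rlo+\tau\Vert T_{k,j}\Vert^2$.
Hence, $\Vert T_{k,j}\Vert^2\ge1/(\tau\rlo)$ for all $k\ge j$.
Since $T_{j,0}$ is nonsingular, $T_{k,0}\not\to0$, and so $T_{k,0}\tilde\theta_0\not\to0$ for some $\tilde\theta_0$.
\end{proof}

\begin{proof}[Proof of (3)]
Let $\tau\to0$ in \eqref{eq:T}, so that $\xi\to-\lambda$. Since $0\preceq X\preceq I$ and $\rlo P_k\preceq I$,
\[
P_k-T_{k,j}P_jT_{k,j}^\rmT\succeq\frac1{\rhi}(I-X)(I+\lambda X)^{-1}\succeq\frac{G_{k,j}}{(1+\lambda)\rhi}
\succeq\frac{\rlo\,\eigmin(G_{k,j})}{(1+\lambda)\rhi}P_k .
\]
Therefore, $\Vert R_k^{1/2}T_{k,j}P_j^{1/2}\Vert^2$ is at most the factor in parentheses in \eqref{eq:rate}, which proves \eqref{eq:rate}.
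\end{proof}

\end{document}
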